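# Estimating Class Probabilities by Adaptive Probing: Optimal Loss Ratio with an Optimal Number of Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a reduction, "Adaptive Probing", from class probability estimation to binary classification. If its $T$ classifiers have average regret at most $\epsilon<1/2$, its squared loss is at most
$$\frac{L^*}{1-2\epsilon}+\frac{1}{3(1-2\epsilon)^2T},$$
where $L^*$ is the Bayes loss. For every $\epsilon\in(0,1/2)$, no black-box reduction has a smaller ratio or a remainder of smaller order in $T$. The result lowers the constant in the Probing theorem of Langford and Zadrozny from $2\max\{D(0),D(1)\}$ to $2D(0)D(1)$, which is optimal for every class prior. As $\epsilon\to0$, three rounds of training suffice for excess loss $2\epsilon L^*+o(\epsilon)$, and two do not. We also determine the optimal ratios for cross entropy and for ranking.

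## 1 Introduction

**Background.** The Probing reduction of Langford and Zadrozny [15] turns a classifier learner into a probability estimator. It trains one weighted classifier for each threshold in $[0,1]$ and reports the fraction that predict 1. Their main theorem says that if the classifiers have average regret $\epsilon$, then, apart from discretization,
$$E_x\,(D(1|x)-\hat p(x))^2\le 2\max\{D(0),D(1)\}\,\epsilon. \tag{1}$$

**The Problem.** Bound (1) gets worse as one class becomes rare, although a constant prediction then has small error. It does not improve when the labels are nearly deterministic. As [15] points out, it also fails to carry over to cross entropy and to ranking. We ask for the best guarantee that any reduction can give, and for the number of calls to the learner needed to reach it.

**Solution Sketch.** We probe each example at its own current estimate, and correct the votes for the errors that the learner is allowed to make. This gives the bound in the abstract (Theorem 2). A distribution built from a stopped random walk shows that the $1/T$ remainder is unavoidable, even with $T$ rounds of arbitrarily many calls (Theorem 7). Thus, for each fixed $\epsilon\in(0,1/2)$, squared loss $L^*/(1-2\epsilon)+\delta$ costs $\Theta(1/\delta)$ calls.

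Adaptivity is necessary, since no one-round reduction can replace the constant in (1) by a number below 1. For small $\epsilon$, three rounds are enough to reach the optimal constant (Theorem 4). The same ideas give the ratio $1/(1-2\epsilon)$ for cross entropy (Theorem 5) and $1/(1-2\epsilon)^2$ for the probability of misranking a pair (Theorem 6). Both are optimal.

## 2 Related Work

Three lines of work bear on these results.

**Fixed Thresholds.** Probing has been adapted to quantiles [14] and explained through integral representations of proper losses [18]. Gibbs and Tibshirani [9] merge threshold classifiers into one predictor that nearly matches each of them at its own threshold. These methods train their classifiers in one round. For class probabilities, Theorem 7(b) shows that one round leaves squared error about $\epsilon$ and cross entropy about $\epsilon\ln(1/\epsilon)$, even without label noise.

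**Agnostic Boosting.** The closest earlier result concerns zero-one loss. Following [2, 8], Feldman [6, Theorem 3.5] boosts a learner with excess error $\epsilon$ to error $\mathrm{OPT}/(1-2\epsilon)+\delta$, matching a lower bound of Gavinsky [8]. Running this booster at every threshold of Probing would also reach our limiting ratio, although we have not seen this noted. The bound of [6] spends at least order $\delta^{-2}$ calls on each threshold, and Theorem 7(c) shows that boosting even one threshold to this accuracy requires that many. Our reduction spends order $\delta^{-1}$ calls in total.

Several ingredients come from this literature. Weighting an example by a power of its number of past mistakes is Breiman's arcing [3], and our rule without the correction is essentially its linear case. Clipped or rescaled votes appear in [4, 6]. Training a third learner where two earlier ones disagree goes back to Schapire [19]. Noarov and Roth [17] boost for squared loss, but compete with the span of a weak class.

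**Calibrated Partitions.** Section 4.3 uses the splitting and merging of Mansour and McAllester [16], with classes balanced in each cell as in [13]. Such partitions give predictors for many losses at once [10] and hard-core sets within each cell [5]. Hardness characterizations for more general losses appear in [11, 12]. The first inequality of Theorem 6 is close to this work, and to what [6] and [9] give together. We include it because its proof also yields the sharp ranking bound.

We next describe the reduction, then analyze it, and then prove the lower bounds.

## 3 The Adaptive Probing Reduction

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $\eta(x)=D(1|x)$ and $\pi=D(1)\in(0,1)$. A loss $\ell(p,y)\ge0$ is *proper* if its expectation under $y\sim\mathrm{Bernoulli}(q)$ is minimized at $p=q$. The minimum value $H(q)$ is concave in $q$. We assume $\ell(0,0)=\ell(1,1)=0$ and put
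$$L(p)=E\,\ell(p(x),y),\qquad L^*=L(\eta)=E\,H(\eta(x)).$$
For squared error, $H(q)=q(1-q)$ and $L(p)-L^*=E(\eta-p)^2$. For cross entropy, $H$ is Shannon entropy in nats.

**Basic Observations.** Suppose a mistake on $(x,y)$ costs $w(x,y)$. The optimal classifier predicts 1 when $\eta(x)$ exceeds the threshold $w(x,0)/(w(x,0)+w(x,1))$. If the weights are suitably scaled, its cost is at most $L^*$, however the threshold varies with $x$.

**Lemma 1** *(Cost of a Probe)* Let $t:\mathcal X\to(0,1)$, and set $w(x,1)=H(t(x))/t(x)$ and $w(x,0)=H(t(x))/(1-t(x))$. Then
$$\min_c E\,w(x,y)I(c(x)\ne y)=E\left[H(t)\min\left\{\frac{\eta}{t},\frac{1-\eta}{1-t}\right\}\right]\le L^*.$$

**Proof:** The equality follows by minimizing at each $x$. If $\eta\le t$, concavity between $0$ and $t$ gives $H(\eta)\ge(\eta/t)H(t)$. The case $\eta\ge t$ is symmetric. ∎

For squared error these weights are $|y-t(x)|$.

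**The Algorithm.** By Lemma 1, it suffices to choose thresholds so that the weighted mistakes of the classifiers add up to the loss of the final estimate. We make three choices.

1. The threshold for $x$ is a slightly smoothed version of the current estimate at $x$.
2. A learner with regret $\alpha$ may flip a fraction $\alpha$ of its answers. We therefore subtract $\alpha$ from each vote and rescale by $\gamma=1-2\alpha$. Here $\alpha\in[0,1/2)$ is a parameter.
3. The corrected vote can leave its range, so we clip it after every step.

---

**Algorithm 1** Adaptive-Probing-Learner (learner $A$, dataset $S$, iterations $T$, parameter $\alpha$)

1. Let $\gamma=1-2\alpha$ and $v_0\equiv0$.
2. For $s=1$ to $T$:
   - (a) Let $w_s(x,y)=2\,|\gamma(s-1)y-v_{s-1}(x)|+\gamma$.
   - (b) Let $c_s=A(\{(x,y,w_s(x,y)):(x,y)\in S\})$.
   - (c) Let $v_s(x)$ be the point of $[0,\gamma s]$ nearest to $v_{s-1}(x)+c_s(x)-\alpha$.
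3. Return $c_1,\dots,c_T$.

**Algorithm 2** Adaptive-Probing-Predictor (classifiers $c_1,\dots,c_T$, parameter $\alpha$, input $x$)

1. Compute $v_T(x)$ by step 2(c) above.
2. Return $\hat p(x)=v_T(x)/(\gamma T)$.

---

**Learning.** Algorithm 1 stores one number per example and needs no knowledge of $D$. If $A$ does not accept weights, rejection sampling [20] produces an ordinary classification problem with the same normalized regret.

**Prediction.** When $\alpha=0$ no clipping occurs. The estimate is then the fraction of classifiers predicting 1, as in Probing, and only the training weights differ.

**Loss Details.** Algorithms 1 and 2 are for squared error. For cross entropy we maintain a distribution $p_s(\cdot|x)$ on $\{0,1\}$, with $p_1$ uniform. Let $H_s(x)$ be its entropy and let $n_s=s+\lceil4/\gamma\rceil$. Train $c_s$ with weights
$$w_s(x,y)=2(n_s-1)\frac{H_s(x)}{p_s(y|x)}.$$
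Then set $p_{s+1}(y|x)\propto p_s(y|x)\exp(2g_s(x,y)/n_s)$, where
$$g_s(x,y)=\ln\frac1{p_s(y|x)}-\frac{H_s(x)}{p_s(y|x)}\cdot\frac{I(c_s(x)\ne y)-\alpha}{\gamma}.$$
The output is $\hat p(x)=p_{T+1}(1|x)$. The step sizes are the usual ones of the Frank–Wolfe method.

**Multiclass Case.** For squared error with $k$ labels, draw a label $j$ uniformly and use the binary example $((x,j),I(y=j))$. Project the $k$ estimates onto the simplex. For cross entropy, encode $y$ with $\lceil\log_2k\rceil$ bits and predict a uniformly chosen bit from $x$ and the preceding bits. Multiply the estimates along each codeword and renormalize.

Before the final projection or renormalization, which can only help, all losses are $k$ or $\lceil\log_2k\rceil$ times the binary ones. Hence the ratio $1/(1-2\alpha)$ in Theorems 2 and 5 holds for every $k$, and only the additive terms are multiplied.

## 4 Analysis of the Adaptive Probing Reduction

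A call with weights $w_s$ has total weight $Z_s=E\,w_s(x,y)$. As in [15], its *regret* is
$$\epsilon_s=\frac1{Z_s}\Big(E\,w_sI(c_s(x)\ne y)-\min_cE\,w_sI(c(x)\ne y)\Big),$$
with the minimum taken over all classifiers. Let $W=\sum_sZ_s$. The *average regret* is $\epsilon=\sum_sZ_s\epsilon_s/W$. It equals the regret on the single problem obtained by pooling the $T$ weighted problems, with $s$ as an extra feature.

**Theorem 2** *(Adaptive Probing Regret Transformation)* For every $D$ and every sequence of classifiers returned in Algorithm 1, the squared loss of Algorithm 2 satisfies
$$(1-2\alpha)L(\hat p)\le L^*+(\epsilon-\alpha)_++\frac{1}{3(1-2\alpha)T}. \tag{2}$$
In particular, suppose $\epsilon\le\alpha$, and let $\tilde p$ be whichever of $\hat p$ and the constant $\pi$ has smaller loss. Then
$$E_x(D(1|x)-\tilde p(x))^2\le 2\alpha\min\left\{D(0)D(1),\ \frac{L^*}{1-2\alpha}\right\}+\frac{1}{3(1-2\alpha)^2T}. \tag{3}$$

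With $\alpha=\epsilon$, the leading term of (3) is at most $\min\{D(0),D(1)\}$ times the right side of (1). This gains a factor of 2 for balanced classes and a factor of 100 when one class has probability $0.01$. The leading term also vanishes with the label noise, for every regret below $1/2$.

The comparison with the constant predictor is needed only for the term $D(0)D(1)$. In practice it would be made on held-out data. Note also that (1) and (3) each measure regret on the problems created by their own reduction. Both apply to a learner whose regret is at most $\epsilon$ on every reweighting of $D$.

**Proof:** Fix $(x,y)$, and put $u_s=|\gamma sy-v_s(x)|$ and $e_s=I(c_s(x)\ne y)-\alpha$. We claim that $u_s$ is the point of $[0,\gamma s]$ nearest to $u_{s-1}+e_s$. For $y=0$ this is step 2(c). For $y=1$ it follows by reflecting the interval, since
$$\gamma s-(v_{s-1}+c_s-\alpha)=u_{s-1}+(1-c_s)-\alpha .$$
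The interval contains $0$, so $u_s^2\le(u_{s-1}+e_s)^2$. Both possible values of $e_s$ satisfy $e_s^2=\gamma e_s+\alpha(1-\alpha)$, and $w_s=2u_{s-1}+\gamma$. Therefore
$$u_s^2\le u_{s-1}^2+w_se_s+\alpha(1-\alpha).$$
Summing over $s$, and using $u_T=\gamma T|y-\hat p(x)|$, gives
$$\gamma^2T^2(y-\hat p(x))^2\le\sum_{s=1}^Tw_se_s+T\alpha(1-\alpha).$$

The weights are positive and $w_s(x,0)+w_s(x,1)=2\gamma s$. Hence $w_s=2\gamma s\,|y-t_s(x)|$ for some $t_s(x)\in(0,1)$, and Lemma 1 gives
$$E\,w_se_s\le2\gamma sL^*+(\epsilon_s-\alpha)Z_s.$$
Taking expectations in the previous inequality,
$$\gamma^2T^2L(\hat p)\le\gamma T(T+1)L^*+\sum_{s=1}^T(\epsilon_s-\alpha)Z_s+T\alpha(1-\alpha). \tag{4}$$
The sum equals $(\epsilon-\alpha)W$, and $W\le\sum_s\gamma(2s-1)=\gamma T^2$. Since $L^*\le1/4$,
$$\gamma L^*+\alpha(1-\alpha)\le\frac{\gamma+1-\gamma^2}{4}\le\frac13.$$
Dividing (4) by $\gamma T^2$ proves (2).

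Now let $\epsilon\le\alpha$. Inequality (2) also holds for $\tilde p$, and dividing it by $\gamma$ gives the bound in (3) that involves $L^*$. Rearranging it instead gives $L(\tilde p)-L^*\le2\alpha L(\tilde p)+1/(3\gamma T)$. Since $L(\tilde p)\le\pi(1-\pi)$, the other bound follows. ∎

The following subsections refine this result for squared error and then treat the other two metrics considered in [15].

### 4.1 Squared error without tuning, and in three rounds

For small $\epsilon$, the parameter $\alpha$ is not needed.

**Corollary 3** *(No Tuning)* With $\alpha=0$,
$$E(\eta-\hat p)^2\le2\epsilon L^*+3\epsilon^{3/2}+2/T.$$

**Proof:** Let $p_s=v_s/s$. Regrets are nonnegative, so (4) applied to the first $s$ calls gives
$$s^2E(\eta-p_s)^2\le s/4+\epsilon W. \tag{5}$$
Since $E|y-\eta|=2L^*$ and $W\le T^2$, we have $Eu_s=sE|y-p_s|\le2sL^*+\sqrt s/2+T\sqrt\epsilon$. Consequently
$$W=\sum_{s=0}^{T-1}(2Eu_s+1)\le T^2\big(2L^*+2\sqrt\epsilon+2/\sqrt T\big).$$
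Insert this in (5) with $s=T$, and use $2\epsilon/\sqrt T\le\epsilon^2+1/T$ and $\epsilon\le1$. ∎

Most of the adaptivity can also be removed. A *round* is a set of calls that depend only on classifiers from earlier rounds, and so can be trained in parallel.

**Theorem 4** *(Three Rounds)* For each $\epsilon\in[0,1/2)$ and integer $m\ge1$, there is a reduction with three rounds and at most $3m+2$ calls such that, if every call has regret at most $\epsilon$,
$$E(\eta-\hat p)^2\le2\epsilon L^*+24\left(\epsilon+\frac1{4m^2}\right)^{4/3}.$$

**Proof:** A call with *threshold* $t(x)$ and *scale* $\lambda(x)$ uses the weights $\lambda(x)|y-t(x)|$. If it returns $c$, put $\rho(x)=|\eta-t|\,I\big(c(x)\ne I(\eta>t)\big)$. The regret assumption says that
$$E\,\lambda\rho\le\epsilon\,E\,\lambda|y-t|. \tag{6}$$
A call of total weight zero satisfies (6) with any classifier.

*Probing a window.* We first restate the argument of [15] for an interval $[a,b]\subseteq[0,1]$ with $a<b$, which may depend on $x$. Let $d=(b-a)/m$. Make $m$ calls with scale 1 and thresholds $t_j=a+(j-\frac12)d$, and output $p=a+d\sum_jc_j$. If $\bar\eta$ is the point of $[a,b]$ nearest to $\eta$, then
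$$(\bar\eta-p)^2\le2d\sum_j\rho_j+d^2/4. \tag{7}$$
To see this, let $c_j^*=I(\eta>t_j)$, so that $\rho_j\ge(t_j-\bar\eta)(c_j-c_j^*)$. Any binary vector with $n$ ones satisfies
$$2d\sum_j(t_j-\bar\eta)c_j\ge(a+nd-\bar\eta)^2-(a-\bar\eta)^2,$$
with equality when the ones come first. They do come first in $c^*$, and its count $n^*$ satisfies $|a+n^*d-\bar\eta|\le d/2$. Subtracting the two relations gives (7).

*The reduction.* Let $\xi=\epsilon+1/(4m^2)$ and $h=\xi^{1/3}<1$.

1. Probe $[0,1]$ to obtain $p$.
2. Probe $[a,b]=[p-h,p+h]\cap[0,1]$ to obtain $p'$. Also train $c_a$ with threshold $a$ and scale $\lambda_a=a+4h$, and $c_b$ with threshold $b$ and scale $\lambda_b=1-b+4h$. Let
$$F=\{a>0,\ c_a=0\}\cup\{b<1,\ c_b=1\}.$$
3. Probe $[0,1]$ again, using only examples in $F$. Output this estimate on $F$ and $p'$ elsewhere.

In round 1 the average of $|y-t_j|$ over $j$ is $1/2$, so (6) and (7) give $E(\eta-p)^2\le\xi$. In the same way, the points of $F$ contribute at most $\xi\Pr(F)$ to the final error. In round 2 we have $d\le2h/m$, so
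$$E(\bar\eta-p')^2\le4h\epsilon+h^2/m^2\le4h\xi.$$

Let $G=E(\lambda_a\rho_a+\lambda_b\rho_b)$. Since $a+(1-b)\le1$, and both endpoints lie within $h$ of $p$,
$$\lambda_a|y-a|+\lambda_b|y-b|\le|y-p|+9h.$$
Also $E|y-p|\le2L^*+\sqrt\xi\le2L^*+h$. By (6),
$$G\le\epsilon(2L^*+10h)\le11\xi.$$

If $x\in F$ and $|\eta-p|\le h/2$, the classifier that put $x$ in $F$ is wrong and has $\lambda\rho\ge4h\cdot h/2$. Markov's inequality gives
$$\Pr(F)\le\frac{4\xi}{h^2}+\frac{G}{2h^2}\le10h.$$

Finally let $x\notin F$. If $\eta>b$ then $c_b=0$, so $\rho_b=\eta-b$. If $\eta<a$ then $c_a=1$, so $\rho_a=a-\eta$. Using $|\bar\eta-p'|\le2h$,
$$(\eta-p')^2\le(\bar\eta-p')^2+|\eta-\bar\eta|\,(|\eta-\bar\eta|+4h)\le(\bar\eta-p')^2+\lambda_a\rho_a+\lambda_b\rho_b.$$
The total error is at most $4h\xi+G+10h\xi\le2\epsilon L^*+24h\xi$. ∎

### 4.2 Cross entropy

Although cross entropy is unbounded, it admits the same ratio.

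**Theorem 5** *(Cross Entropy Transformation)* If the cross entropy variant of Section 3 has average regret $\epsilon\le\alpha$, then
$$(1-2\alpha)L(\hat p)\le L^*+\frac{24}{(1-2\alpha)T}.$$

After comparison with the constant predictor, the excess cross entropy is at most $2\alpha H(\pi)+24/(\gamma T)$, and $2H(\pi)<1.39$. The estimate in [15] for balanced classes is about $6.9\epsilon+0.001$, and its coefficient grows as the additive term is reduced.

**Proof:** Fix $x$ and $s$. Write $n=n_s$, $\kappa=2/n\le\gamma/2$, $\ell_s(y)=\ln(1/p_s(y|x))$ and $e_s(y)=I(c_s(x)\ne y)-\alpha$. Since $e_s(0)+e_s(1)=\gamma$,
$$\sum_yp_s(y|x)g_s(x,y)=H_s-H_s=0.$$
The inequality $(1-p)\ln\frac1{1-p}\le p$ gives $H_s/p_s(y|x)\le\ell_s(y)+1$. Checking the two values of $e_s$ then shows that $|g_s(x,y)|\le(\ell_s(y)+1)/\gamma$.

Let $K=\sum_yp_s(y|x)e^{\kappa g_s(x,y)}$ be the normalizer of the update. We use $e^z\le1+z+z^2e^{|z|}/2$ and $\max_{z\ge0}z^2e^{1-z/2}=16/e<6$ to get
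$$K\le1+\frac{\kappa^2}{2\gamma^2}\sum_y(\ell_s(y)+1)^2e^{1-(\ell_s(y)+1)/2}\le1+\frac{24}{\gamma^2n^2}.$$
The update reads $\ell_{s+1}=\ell_s-\kappa g_s+\ln K$. Multiplying by $n(n-1)$,
$$n(n-1)\ell_{s+1}\le(n-1)(n-2)\ell_s+\frac{w_se_s}{\gamma}+\frac{24}{\gamma^2}.$$
This telescopes, with initial term $n_0(n_0-1)\ln2\le20(\ln2)/\gamma^2\le24/\gamma^2$.

Let $N=n_T(n_T-1)$. By Lemma 1,
$$\sum_sE\,w_se_s\le\sum_s2(n_s-1)L^*+(\epsilon-\alpha)W\le NL^*.$$
Hence $NL(\hat p)\le NL^*/\gamma+24(T+1)/\gamma^2$. The theorem follows because $N\ge T(T+1)$. ∎

### 4.3 Ordering metrics and all bounded losses

Let $R(f)=1-\mathrm{AUC}(f)$ be the probability that $f$ ranks a random positive example below an independent negative one, with ties counting one half. Let $R^*$ be its minimum. In this subsection the reduction is given the exact joint distribution of the label and the outputs of its classifiers. This idealizes a large validation set.

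**Theorem 6** *(Ranking Transformation)* For every integer $m\ge1$, there is a reduction with at most $1+m^2/3$ rounds, of at most $m$ calls each, that has the following property. If every call has regret at most $\epsilon<1/2$, its output satisfies
$$(1-2\epsilon)L(\hat p)\le L^*+1/m$$
simultaneously for all proper losses with values in $[0,1]$, and
$$(1-2\epsilon)^2R(\hat p)\le R^*+\frac1{m\pi(1-\pi)}.$$
In particular, $R(\hat p)-R^*\le2\epsilon(1-\epsilon)+1/(m\pi(1-\pi))$.

The leading term is linear in $\epsilon$ and does not depend on the prior. Combining (1) with the surrogate bound of [1] gives only order $\sqrt\epsilon/(\pi(1-\pi))$.

**Proof:** Maintain a partition of $\mathcal X$, starting with one cell. Let cell $A$ have mass $\mu_A$ and mean label $q_A$. If $0<q_A<1$, train $c_A$ on $A$ with the two classes given equal total weight, and let
$$\beta_A=\big|\Pr(c_A=1\mid A,y=1)-\Pr(c_A=1\mid A,y=0)\big|.$$
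Otherwise take $c_A$ constant and $\beta_A=0$. Stop and output $\hat p=q_A$ on each cell $A$ if
$$\sum_A\mu_Aq_A(1-q_A)\beta_A\le\frac1{2m}. \tag{8}$$

If (8) fails, split every cell by its classifier. The covariance of $c_A$ and $y$ in $A$ has absolute value $q_A(1-q_A)\beta_A$, and the variance of $c_A$ is at most $1/4$. So the squared loss of the cell means falls by at least
$$4\sum_A\mu_A\big(q_A(1-q_A)\beta_A\big)^2>1/m^2.$$
Then divide $[0,1]$ into $m$ equal intervals and merge cells whose means lie in the same interval. This raises the loss by at most $1/(4m^2)$. The loss starts at no more than $1/4$, so there are at most $m^2/3$ splitting rounds.

Consider the final partition and put $\gamma=1-2\epsilon$. For $x\in A$ let
$$\omega(x)=\min\left\{\frac{\eta(x)}{q_A},\frac{1-\eta(x)}{1-q_A}\right\},$$
with $\omega=1$ if $q_A\in\{0,1\}$. Let $\omega_A=E[\omega\mid A]$. On the balanced problem the optimal error is $\omega_A/2$, and $c_A$ has error at least $(1-\beta_A)/2$. Thus $\omega_A\ge\gamma-\beta_A$ in every cell.

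A loss with values in $[0,1]$ has $H(q)\le\min\{q,1-q\}\le2q(1-q)$. By Lemma 1 in each cell, and then (8),
$$L^*\ge\sum_A\mu_AH(q_A)\omega_A\ge\gamma L(\hat p)-1/m.$$

For ranking, let $\phi(q,q')=\min\{q(1-q'),q'(1-q)\}$ and draw $x,x'$ independently. Ordering each pair of points optimally, and each pair of cells by their means, gives
$$2\pi(1-\pi)R^*=E\,\phi(\eta(x),\eta(x')),\qquad2\pi(1-\pi)R(\hat p)=E\,\phi(\hat p(x),\hat p(x')).$$
Since $\eta\ge\omega\hat p$ and $1-\eta\ge\omega(1-\hat p)$, the first expectation is at least
$$\sum_{A,B}\mu_A\mu_B\,\omega_A\omega_B\,\phi(q_A,q_B).$$
Now $\omega_A\omega_B\ge\gamma^2-\beta_A-\beta_B$ and $\phi(q_A,q_B)\le2q_A(1-q_A)$. By (8) and symmetry, the sum is at least $2\pi(1-\pi)\gamma^2R(\hat p)-2/m$. This proves the ranking bound.

The last claim follows from $1-\gamma^2=4\epsilon(1-\epsilon)$ and $R(\hat p)\le1/2$. The latter holds because $\phi(q,q')\le q(1-q')$. ∎

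## 5 Lower Bounds

We consider *black-box reductions*, which transform examples one at a time and see $x$ only through the learned classifiers. The *view* $V(x)$ is the list of outputs on $x$ of all classifiers from earlier rounds.

- A call maps $(x,y)$ to an example with features $(x,z)$, binary label $y'$ and weight $w\ge0$, where $0<Ew<\infty$. The tag $z$ lies in a countable set. The distribution of $(z,y',w)$ depends only on $(V(x),y)$.
- The learner returns a classifier $c(x,z)$. Its values for all $z$ join the view in the next round.
- The output is a possibly randomized function of the final view.

The reduction may know $\epsilon$ and the exact joint distribution of $(V(x),y)$, and may make any finite number of calls per round. Probing and all the reductions above for binary labels have this form.

**Theorem 7** *(Optimality)* Let $\epsilon\in(0,1/2)$ and $\gamma=1-2\epsilon$. In each case below there is a distribution $D$, and a way to answer every call with regret at most $\epsilon$, such that every black-box reduction satisfies the stated bound.

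**(a)** *Any number of rounds, any prior $\pi$.* For every proper loss, $L^*=\gamma H(\pi)$ and $L(\hat p)\ge H(\pi)$. Also $R^*=\gamma^2/2$ and $R(\hat p)=1/2$.

**(b)** *At most $r$ rounds, any prior $\pi$.* For every proper loss, $L^*=0$ and
$$L(\hat p)\ge E\,H\big(\Pr(y=1\mid y_1,\dots,y_r)\big),$$
where the $y_i$ are copies of $y$ flipped independently with probability $\epsilon$.

**(c)** *At most $r$ rounds, where $r\ge\gamma^{-2}$.* For squared error,
$$\gamma L(\hat p)\ge L^*+\frac{\epsilon^3}{1024\,\gamma r}.$$
For zero-one loss, on another distribution, $\gamma L(\hat p)\ge L^*+\epsilon^2/(32\sqrt r)$.

Part (a) shows that the ratios in Theorems 2, 5 and 6, and the constant $2D(0)D(1)$, are optimal. It parallels Gavinsky's bound for zero-one loss [8].

Part (b) adapts Freund's argument with independent errors [7]. For $r=1$ it gives squared error at least $\pi(1-\pi)\epsilon(1-\epsilon)/(\pi'(1-\pi'))$, where $\pi'=\epsilon+\gamma\pi$. This is $(1-o(1))\epsilon$ as $\epsilon\to0$. For balanced classes it gives cross entropy at least $\epsilon\ln(1/\epsilon)$. For $r=2$, the copies disagree with probability $2\epsilon(1-\epsilon)$ and then carry no information, so $L(\hat p)\ge2\epsilon(1-\epsilon)H(\pi)$. Hence Theorem 4 needs all three rounds.

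Part (c) shows that the remainder in Theorem 2 has the optimal order in $T$ for each $\epsilon$. For $\epsilon\ge1/4$ and $T\ge\gamma^{-2}$, it is optimal up to an absolute constant. The claim for zero-one loss shows that the first bound of Theorem 6 needs order $m^2$ rounds.

**Proof of (a):** Draw $y$ with mean $\pi$. Independently of $y$, set $x=*$ with probability $\gamma$, and otherwise set $x=y$. This gives the stated values of $L^*$ and $R^*$.

Answer each call with the best classifier that depends only on the tag. By induction the view is constant, so $(z,y',w)$ is independent of the event $x=*$. Suppose the answer has normalized weighted error $\sigma$, so $\sigma\le1/2$. Every classifier has error at least $\gamma\sigma$ from the event $x=*$ alone. The regret is therefore at most $2\epsilon\sigma\le\epsilon$.

The output is independent of $(x,y)$, which gives the claims about $L(\hat p)$ and $R(\hat p)$. ∎

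**Proof of (b):** Let $x=(y,y_1,\dots,y_r)$. Suppose the view before round $s$ is a function of $y_{<s}$. Then each call in that round has an optimal classifier of the form $c^*(y,y_{<s},z)$. Answer with $c^*(y_s,y_{<s},z)$.

The two classifiers differ only if $y_s\ne y$. This event has probability $\epsilon$ and is independent of $w$, so the regret is at most $\epsilon$. By induction the final view is a function of $y_1,\dots,y_r$, and the bound follows because the loss is proper. ∎

**Proof of (c):** We hide slightly more information than in (a). The learner stays within its regret by revealing one step of a random walk in each round.

*The distribution.* Let $M=\lceil\sqrt{2r}\rceil$, so that $2r\le M^2\le4r$ and $\gamma M\ge1$. For $\theta\in(0,1/4]$, to be chosen later, put $h=\epsilon\theta/(2M)$. Let $Q_0,\dots,Q_r$ be a symmetric random walk with steps $\pm h$, started at $\theta+Mh$ and stopped on reaching $\theta$ or $\theta+2Mh=(1+\epsilon)\theta$.

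Write $Q=Q_r$. Let $B=0$ if $Q$ is one of the two endpoints, and $B=\epsilon h$ otherwise. Since $E(Q-Q_0)^2\le rh^2$, the walk stops with probability at most $r/M^2\le1/2$. Hence $EB\ge\epsilon h/2$.

Given the walk, draw
$$\eta=\begin{cases}1&\text{with probability }2\epsilon Q+B,\\ \theta&\text{with probability }(\gamma Q-B)/\theta,\\ 0&\text{otherwise.}\end{cases}$$
These probabilities are valid. Indeed $B\le\theta/M\le\gamma Q$, and the first two sum to at most
$$(2\epsilon\theta+\gamma)Q/\theta\le(1-\epsilon)(1+\epsilon).$$
Let $x$ consist of the walk and $\eta$, and draw $y\sim\mathrm{Bernoulli}(\eta)$. The mean of $\eta$ given the walk is $Q$. Since the walk is a martingale, $\Pr(y=1\mid Q_0,\dots,Q_s)=Q_s$.

*The answers.* In round $s$, return the best classifier that depends only on the tag and on $Q_0,\dots,Q_s$. The view before that round is then a function of $Q_0,\dots,Q_{s-1}$. Condition on these values and fix a tag. It suffices to bound the unnormalized regret on this part of the problem by $\epsilon$ times its weight.

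Let $k_j(y)$ be the expected cost, on this tag, of predicting $j$ when the original label is $y$. It does not otherwise depend on $x$. Subtracting $\min\{k_0(y),k_1(y)\}$ from both costs preserves the unnormalized regret and can only lower the total weight. If one prediction is now free for both labels, the regret is zero. Otherwise, after rescaling and possibly exchanging the two predictions, the task is to predict $y$ with weights $|y-t|$ for some $t\in(0,1)$.

All expectations in the rest of this step are conditional. Let $q=Q_{s-1}$ and $\bar B=EB\le\epsilon h$. The total weight is
$$Z=q(1-t)+t(1-q)=2\min\{q(1-t),t(1-q)\}+|t-q|.$$
The unnormalized regret is $U(t)-J(t)$, where
$$U(t)=E(\eta-t)_+-(q-t)_+,\qquad J(t)=E(Q_s-t)_+-(q-t)_+.$$
For $t\ge q$ we have $t\ge\theta$, so
$$U(t)=(2\epsilon q+\bar B)(1-t)\le2\epsilon q(1-t)+\bar B.$$
For $t\le q$, the function $U(t)=E(t-\eta)_+$ is convex and vanishes at $0$, so
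$$U(t)\le(t/q)U(q)\le2\epsilon t(1-q)+\bar B.$$
In both cases,
$$U(t)\le\epsilon Z+\bar B-\epsilon|t-q|.$$
If the walk has stopped, then $\bar B=0$ and $J(t)=0$. If it has not, then
$$J(t)=\tfrac12(h-|t-q|)_+\ge\epsilon(h-|t-q|)\ge\bar B-\epsilon|t-q|.$$
Either way $U(t)-J(t)\le\epsilon Z$, as required.

*The loss.* The final view is a function of the walk, so $L(\hat p)\ge EH(Q)$. Also $L^*=E(\gamma Q-B)\,H(\theta)/\theta$.

For squared error, take $\theta=\epsilon/(16\gamma M)$. Using $Q\le2\theta$ and $E(Q-\theta)=Mh$,
$$\gamma L(\hat p)-L^*\ge(1-\theta)EB-\gamma E[Q(Q-\theta)]\ge\frac{\epsilon h}4-2\gamma\theta Mh=\frac{\epsilon h}8=\frac{\epsilon^3}{256\gamma M^2}.$$

For zero-one loss, $H(q)=\min\{q,1-q\}$. Take $\theta=1/4$, so that $Q<1/2$. Then
$$\gamma L(\hat p)-L^*\ge EB\ge\frac{\epsilon^2}{16M}.$$
Both claims follow from $M^2\le4r$. ∎

Table 1 collects the bounds for squared error.

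| Rounds | Upper bound | Lower bound |
|---|---|---|
| 1 | $\epsilon$ (Probing) | $(1-o(1))\epsilon$, with $L^*=0$ |
| 2 | $\epsilon$ | $2\epsilon(1-\epsilon)\pi(1-\pi)$, with $L^*=0$ |
| 3 | $2\epsilon L^*+24\epsilon^{4/3}$ | $2\epsilon L^*/\gamma$ |
| $T\ge\gamma^{-2}$ | $2\epsilon L^*/\gamma+1/(3\gamma^2T)$ | $2\epsilon L^*/\gamma+\epsilon^3/(1024\gamma^2T)$ |

Table 1: Bounds on $E(\eta-\hat p)^2$ when every call has regret at most $\epsilon$. The first three upper bounds are limits as the number of calls grows. The last uses one call per round.

## 6 Discussion

Letting the threshold of each probe follow the current estimate turns the additive guarantee of Probing into a multiple of the Bayes loss. For squared error, both the multiple and the order of the number of calls are optimal among black-box reductions. The guarantees concern regret on weighted problems that depend on earlier classifiers. A particular learner may find these harder than the problems created by Probing, and we have not tested this experimentally.

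Two quantitative questions remain open. As $\epsilon\to0$, our upper and lower bounds on the coefficient of $1/T$ differ by a factor of order $\epsilon^{-3}$. For cross entropy the ratio is optimal, but we do not know whether the $1/T$ remainder is.
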